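# Arbitrarily slow best responses in generalized potential games with mixed-integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** The Gauss-Southwell method reaches an ε-approximate equilibrium of a generalized potential game with mixed-integer variables in finitely many steps. This guarantee needs a potential only on the mixed-integer feasible set, and not on its continuous relaxation. We ask how many steps can be necessary under this weaker assumption. For every computable function $f$, we construct such a game, with two players, bilinear costs and rational linear constraints, and a starting point from which any method based on unilateral improvements needs at least $f(m)$ steps to reach accuracy $1/m$, for all large $m$. We show that every compact feasible set has a finite step bound valid for all its potential games with 1-Lipschitz costs. For the mixed-integer points of one fixed rational polytope, this bound eventually exceeds every computable function, even for exact potentials. In contrast, if all constraints are loosened by the same amount, then for almost every amount the bound is at most exponential in a power of $m$.

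**Keywords** Generalized Nash equilibrium problem · Generalized potential game · Mixed-integer variables · Iteration complexity · Computability

## 1 Introduction

Potential functions [11] are the main tool for proving that decentralized methods solve generalized Nash equilibrium problems (GNEPs). For mixed-integer variables and a shared convex constraint set $X$, Sagratella [15] proposed a Gauss-Southwell method in which a player switches to a best response only if it gains more than $\varepsilon$. The method terminates if there is a continuous ordinal potential [15, Theorem 4], and it needs $O(1/\varepsilon)$ iterations if there is a smooth exact one [15, Theorem 5].

In [15] the potential must reflect the players' preferences on all of $X$, including fractional points that can never be played. The termination proof, however, uses only the mixed-integer feasible set $\Omega$. The definitions in [4,6] also compare only feasible strategies. It is therefore natural to ask: *how long can the method run if the potential is valid only on $\Omega$?*

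Improvement paths in finite potential games can be exponentially long [5], and exponential and doubly exponential lower bounds are known for learning dynamics in potential games [1]. Learning dynamics in general matrix games can simulate Turing machines [2], but there no convergence is guaranteed. We show that guaranteed termination is compatible with a running time above any prescribed computable function. To our knowledge, no such result is known for potential games.

The construction relies on Hooper's theorem on mortal Turing machines [7] and on the standard coding of stacks by real numbers [12]. These tools were combined for piecewise affine systems in [3]. Our task is to turn such a system into a game with a continuous potential on the *whole* feasible set, including the points that encode no meaningful computation.

In section 2 we define the problem and show how shared constraints can create a potential. In section 3 we prove the upper bounds. In section 4 we prove the lower bounds. These concern potentials on $\Omega$, and they do not hold under the stronger definition of [15] (Remark 1).

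## 2 Problem description and an example

Each of $N$ players controls a block $x^\nu$ of $\mathbf x=(x^\nu,\mathbf x^{-\nu})\in\mathbb R^n$ and solves
$$\min_{x^\nu}\ \theta_\nu(x^\nu,\mathbf x^{-\nu})\quad\text{s.t. }(x^\nu,\mathbf x^{-\nu})\in\Omega .$$
Here $\theta_\nu$ is continuous, and $\Omega$ consists of the points of a compact convex set $X$ at which some specified coordinates are integers. The upper bounds need no convexity of the costs. In the lower bounds each cost is smooth and linear in the player's own variables. Distances are measured in the maximum norm.

A *move* of player $\nu$ is a pair $(\mathbf x,\mathbf x')$ of points of $\Omega$ that differ at most in block $\nu$. Its *gain* is $\theta_\nu(\mathbf x)-\theta_\nu(\mathbf x')$. A *path* is a sequence of consecutive moves, and it is *improving* if all its gains are positive. A feasible point is an *ε-approximate equilibrium* if no move from it gains more than $\varepsilon$.

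A continuous function $P$ is an *ordinal potential on $\Omega$* if $P(\mathbf x)-P(\mathbf x')$ has the same sign as the gain, for every move. It is *exact* if the two quantities are equal. By Tietze's theorem, it suffices to define $P$ on $\Omega$.

We take $\varepsilon=1/m$, with $m$ a positive integer. Let $\ell_\theta(m)$ be the supremum of the numbers of moves in paths whose gains all exceed $1/m$. The accepted updates of the Gauss-Southwell method form such a path. We also define
$$B_\Omega(m)\triangleq\sup\{\ell_\theta(m):\ \theta_1,\dots,\theta_N\text{ are 1-Lipschitz on }\Omega\text{ and have an ordinal potential on }\Omega\}.$$

If there is an ordinal potential on $\Omega$, then
$$\ell_\theta(m)<\infty\quad\text{for all }m. \tag{1}$$
Indeed, the moves with gain at least $1/m$ form a compact set. Each of them therefore lowers the bounded function $P$ by at least a fixed positive amount. This is essentially [15, Theorem 4].

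*Example 1* Two players each control $y^\nu\in\{0,1\}$ and $z^\nu\in[0,1]$. Their costs are those of matching pennies:
$$\theta_2=-\theta_1=y^1y^2+(1-y^1)(1-y^2).$$
For a small $\eta>0$, the shared constraint requires $z^1-z^2=\eta$ if $y^1=y^2$, and $z^1-z^2=-\eta$ otherwise. An improving move gains 1 and raises the mover's $z^\nu$ by $2\eta$. Hence $-(z^1+z^2)/(2\eta)$ is an exact potential on $\Omega$.

There is no ordinal potential on $X=\operatorname{conv}\Omega$. In fact, $X$ contains all points with $z^1=z^2=\frac12$ and $(y^1,y^2)$ close to $(\frac12,\frac12)$, and improving moves cycle among these points. □

In section 4 we replace the translation by $\eta$ with one step of a computation.

## 3 Bounds based on finite approximation

We first replace all Lipschitz games with finitely many, using the classical discretization of [9]. Fix a cube $Q$ with integer vertices that contains the feasible sets under consideration.

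**Lemma 1** *For each $m$ one can compute a set $\mathcal N_m$ of $\exp(O(m^n))$ cost profiles, consisting of rational piecewise affine 1-Lipschitz functions, with the following property. For every profile $\theta$ that is 1-Lipschitz on $\Omega\subseteq Q$, there is $\vartheta\in\mathcal N_m$ such that the $\theta$-gain and the $\vartheta$-gain of every move differ by less than $1/(4m)$.*

*Proof* Take the grid in $Q$ with spacing $\omega=1/(16m)$. Consider the functions $\min_{\mathbf p}(v_{\mathbf p}+\|\mathbf x-\mathbf p\|)$, where $\mathbf p$ ranges over the grid. We require that the values $v_{\mathbf p}\in\omega\mathbb Z$ vanish at a fixed corner and differ by at most $\omega$ at adjacent grid points. There are $\exp(O(m^n))$ such functions. Let $\mathcal N_m$ consist of their $N$-tuples.

Extend $\theta_\nu$ to a 1-Lipschitz function on $Q$, and subtract its value at the fixed corner. The choice $v_{\mathbf p}=\omega\lfloor\theta_\nu(\mathbf p)/\omega\rfloor$ gives $\theta_\nu-\omega\le\vartheta_\nu\le\theta_\nu+2\omega$. Gains thus change by at most $3\omega$. □

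**Theorem 1**

(i) *$B_\Omega(m)$ is finite for every $m$.*

(ii) *If $X$ is a rational polytope, then $B_\Omega$ is bounded by a function computable with an oracle for the halting problem.*

(iii) *If $X$ is a rational polytope, and the costs are rational polynomials with an ordinal potential on $\Omega$, then $\ell_\theta$ is computable.*

*Proof* For $\vartheta\in\mathcal N_m$, let $T(\vartheta)$ be the supremum of the lengths of paths whose $\vartheta$-gains are all at least $1/(2m)$. If $\vartheta$ approximates a profile $\theta$ that has a potential, then (1) gives
$$\ell_\theta(m)\le T(\vartheta)\le\ell_\theta(4m)<\infty .$$
So $B_\Omega(m)$ is at most the largest finite value of $T$ on the finite set $\mathcal N_m$. This proves (i).

For a rational polytope, the existence of a path with a given length and a given bound on its gains is a first-order sentence over the reals, and is decidable [16]. The oracle can therefore determine which values $T(\vartheta)$ are finite, after which these values can be computed. This proves (ii). For (iii), search for the first length for which no path exists. The search ends by (1). □

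For typical right-hand sides there is an explicit bound. Write the constraints as $c(\mathbf x)\le0$, where $c:\mathbb R^n\to\mathbb R$ is convex, for instance $c(\mathbf x)=\max_i(A\mathbf x-b)_i$. Let $\Omega_\alpha$ be the set of mixed-integer points with $c(\mathbf x)\le\alpha$. The proof closes a nearly periodic path into a cycle. See [10] for related qualitative results on acyclicity in compact games.

**Theorem 2** *Assume that $\{c\le1\}$ is compact. For almost every $\alpha\in(0,1)$ there is $C_\alpha$ such that $B_{\Omega_\alpha}(m)\le\exp(C_\alpha m^n)$ for all $m$.*

*Proof* For $\vartheta\in\mathcal N_m$, let $\alpha(\vartheta)$ be the infimum of those $\alpha\in[0,1]$ for which $\Omega_\alpha$ contains a closed path with all $\vartheta$-gains at least $1/(2m)$. We use $\inf\emptyset=\infty$. Put $\beta_m=1/(m^2|\mathcal N_m|)$. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies, for all large $m$,
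$$\alpha+\beta_m<1,\qquad|\alpha-\alpha(\vartheta)|>\beta_m\quad\forall\,\vartheta\in\mathcal N_m. \tag{2}$$
Fix such $\alpha$ and $m$. Let $\Lambda>0$ be a Lipschitz constant of $c$ on the unit neighbourhood of $\{c\le1\}$, and put $\rho=\min\{\beta_m/\Lambda,\,1/(8m)\}$.

Let $\theta$ be 1-Lipschitz with an ordinal potential on $\Omega_\alpha$, and let $\vartheta$ approximate it. Suppose that a path with $\theta$-gains above $1/m$ contains points $\mathbf x^i,\mathbf x^j$, with $i<j$, at distance at most $\rho$. The vector $\Delta=\mathbf x^i-\mathbf x^j$ vanishes in the integer coordinates. It also vanishes in the blocks of the players who do not move between times $i$ and $j$.

For $i\le k\le j$, add to $\mathbf x^k$ the blocks of $\Delta$ of the players who have moved between times $i$ and $k$. This gives a closed path in $\Omega_{\alpha+\beta_m}$, whose $\vartheta$-gains are at least $3/(4m)-2\rho\ge1/(2m)$. Thus $\alpha(\vartheta)\le\alpha+\beta_m$, and (2) forces $\alpha(\vartheta)<\alpha$. Then $\Omega_\alpha$ itself contains such a closed path. Its $\theta$-gains are positive, which contradicts the existence of the potential.

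The points of the original path are therefore $\rho$-separated, so their number is $O(\rho^{-n})=\exp(O(m^n))$. Theorem 1(i) covers the finitely many remaining values of $m$. □

*Remark 1* Suppose that the costs are Lipschitz on $X$ and that the potential is valid on all of $X$. The corrections in the last proof are parallel to the affine hull of $X$. A contraction by a factor $1-O(\rho)$ towards a relative interior point brings the closed path back into $X$, and changes its gains by $O(\rho)$. One can then take $\rho$ proportional to $1/m$, which rules out superpolynomial growth. This contraction is not available on $\Omega$, because it destroys integrality.

## 4 Lower bounds based on mortal machines

A Turing machine is *mortal* if it halts from every configuration, with any state and any infinite tape content. We use Hooper's reduction [7], see also [8]:

> There is an algorithm that transforms any program $\pi$ without input into a Turing machine $H(\pi)$ that is mortal if and only if $\pi$ halts.

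Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions.

**Lemma 2** *From any pair $(e,j)$ one can compute a Turing machine $M_{e,j}$ such that, if $\varphi_e(j)$ is defined, then $M_{e,j}$ is mortal and has a run of more than $\varphi_e(j)$ steps.*

*Proof* By the recursion theorem with parameters [14, Chap. 11], we can compute from $(e,j)$ a program $\pi$ that acts as follows. It computes $\varphi_e(j)$, and then tests whether $H(\pi)$ has a run of more than $\varphi_e(j)$ steps. This test is finite, since only boundedly many tape cells matter. The program halts if the answer is yes, and loops otherwise. Put $M_{e,j}=H(\pi)$.

Suppose that $\varphi_e(j)$ is defined. If the answer were no, then $H(\pi)$ would be mortal although $\pi$ does not halt. So the answer is yes, $\pi$ halts, and $H(\pi)$ is mortal. □

### 4.1 A piecewise affine system

We now run these machines one after another inside a single system. A coordinate $t$ selects $e$. A coordinate $\tau$ serves both as the tick of a clock and, later, as the stake of the game.

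**Lemma 3** *There exist*

- *pairwise disjoint rational polytopes $K_1,\dots,K_p\subseteq[0,1]^d$, with union $K$;*
- *a map $F:K\to[0,1]^d$, rational and affine on each $K_i$, that preserves a coordinate $t$ and never increases a coordinate $\tau$;*
- *closed rational intervals $I_0,I_1,\dots$, each at positive distance from the union of the others;*
- *a total computable function $S$ with positive integer values;*

*such that the following statements hold.*

(a) *If $\tau$ does not tend to zero along an infinite orbit of $F$, then this orbit has $t\in I_e$ for some $e$ such that $\varphi_e$ is not total.*

(b) *If $\varphi_e$ is total, then there is an infinite orbit $z_0,z_1,\dots$ with $t\in I_e$ such that $\tau(z_i)\ge1/S(e,j)$ whenever $j\ge1$ and $i\le\varphi_e(j)$.*

*Proof* **Registers.** For the symbols $0,1,\#$ define
$$\lambda_0(\xi)=\frac{\xi+1}7,\qquad\lambda_1(\xi)=\frac{\xi+3}7,\qquad\lambda_\#(\xi)=\frac{\xi+5}7 .$$
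These maps send $[0,1]$ onto three disjoint subintervals. We regard a register $\xi\in[0,1]$ as a stack. Pushing a symbol $\sigma$ applies $\lambda_\sigma$. Popping finds the subinterval that contains $\xi$, applies the inverse map, and branches on the symbol. If no subinterval contains $\xi$, the program stops. Thus every real number holds a finite or infinite word, and every infinite word is held by some number.

We also allow copying a register, and *blanking* it, that is, setting it to $5/6$, which holds $\#\#\cdots$. Two blank registers can simulate a Turing tape, so finite flow charts of these instructions can perform any computation. Let $I_e=\lambda_1^{\,e}\lambda_0([0,1])$, the set of numbers whose word begins with $1^e0$. These intervals have the required separation property.

**The flow chart.** We use registers $t,u,q,l,r,a$ and some work registers. The register $u$ holds $j$ in unary. The register $q$ holds a machine state in unary. The registers $l,r$ hold the two halves of a tape, with cells coded by binary blocks of equal length. The register $a$ supplies initial data. The chart has two parts, which share no instruction.

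A *round* does the following.

1. It blanks the work registers, and reads prefixes $1^e0$ and $1^j0$ from copies of $t$ and $u$.
2. It computes the transition table of $M_{e,j}$.
3. It pops a state from $q$ and one cell from each of $l$ and $r$. If one of these registers begins with $\#$, that register is left unchanged and the missing item is popped from $a$.
4. If $M_{e,j}$ has a transition, it pushes the new state and the two updated cells onto the appropriate registers, and begins another round. Otherwise it begins a restart.

Any invalid code stops the program. Let $R(e,j)$ be a computable bound on the number of instructions in a round that reads $e$, $j$ and a valid state. Such a bound exists because there are only finitely many cases in steps 3 and 4.

A *restart* pushes $1$ onto $u$, and blanks $q,l,r$ and the work registers. It then reads $e$ and the new $j$ from copies of $t$ and $u$, computes $R(e,j)$, idles for at least $R(e,j)$ instructions, and begins a round. Its length is a computable function of $(e,j)$.

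**The clock.** We add coordinates $s,\tau\in[0,1]$, with these rules.

- The first instruction of a round sets $s=0$.
- Every other instruction of a round requires $s+\tau\le1$, and adds $\tau$ to $s$.
- Every instruction of a restart halves $\tau$. Rounds leave $\tau$ unchanged.

A last coordinate records the position in the chart, using finitely many rational values. Let $F$ execute one instruction. Each branch of each instruction is a rational affine map on a rational polytope, and these polytopes are pairwise disjoint. No instruction changes $t$.

**Proof of (a).** The orbit executes only finitely many restart instructions, so $\tau$ is eventually a positive constant. The condition $s+\tau\le1$ then forces infinitely many rounds to begin. Whatever its initial point, the orbit therefore eventually consists of complete rounds.

These rounds change neither $t$ nor $u$, so they all read the same pair $(e,j)$. Each cell that they pop either was pushed by an earlier one of these rounds, or is encountered for the first time. Taking the latter cells as the initial tape content gives an infinite run of $M_{e,j}$. By Lemma 2, $\varphi_e(j)$ is undefined.

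**Proof of (b).** For each $j\ge1$, choose a halting run of $M_{e,j}$ with more than $\varphi_e(j)$ steps. Let $a$ list the initial states and tape cells of these runs, in the order in which the rounds request them. Start at the beginning of a restart, with $t\in I_e$, $u\in I_0$ and $\tau=1$.

After the $j$th restart we have $\tau\le2^{-R(e,j)}\le1/R(e,j)$. The clock therefore never interrupts a round, and the $j$th run is simulated completely. During this simulation $\tau=1/S(e,j)$, where $\log_2S(e,j)$ is the sum of the restart lengths for $(e,1),\dots,(e,j)$. This defines a total computable function $S$, since restarts never evaluate $\varphi_e$. The simulation takes more than $\varphi_e(j)$ instructions, and $\tau$ never increases, which proves (b). □

### 4.2 The game

Each player $\nu\in\{1,2\}$ controls $y^\nu\in\{0,1\}$, $z^\nu\in[0,1]^d$, $w^\nu\in[-1,1]$, and a label $\kappa^\nu\in\{1,\dots,p\}$. The label is represented by $p$ binary variables with sum one. Player 1 is *ahead* if $y^1=y^2$, and player 2 is ahead otherwise. The other player is *behind*. With $i\equiv\kappa^1+\kappa^2\pmod p$, the constraints are
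$$z^{\rm behind}\in K_i,\qquad z^{\rm ahead}=F(z^{\rm behind}),\qquad w^\nu=(2y^\nu-1)\,\tau(z^\nu),\quad\nu=1,2. \tag{3}$$

Let $\Omega^*$ be this set and let $X^*=\operatorname{conv}\Omega^*$. For each value of the binary variables, (3) defines a rational polytope. Hence $X^*$ is a rational polytope. Its mixed-integer points are exactly $\Omega^*$, because binary vectors are extreme points of the unit cube.

Given a continuous *stake* $g\ge0$ on $[0,1]^d$, consider the costs
$$\theta_1=-y^1(2y^2-1)\,g(z^2),\qquad\theta_2=y^2(2y^1-1)\,g(z^1). \tag{4}$$
For $g=\tau$, they coincide on $\Omega^*$ with the bilinear costs
$$\theta_1=-y^1w^2,\qquad\theta_2=y^2w^1. \tag{5}$$

Fix the strategy of one player, and let $z$ be its point of $[0,1]^d$. All feasible strategies that put the other player behind have the same cost. A strategy that puts it ahead exists if and only if $z\in K$. That strategy is unique, uses the point $F(z)$, and costs $g(z)$ less.

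Consequently, an orbit $z_0,z_1,\dots$ gives feasible points $\mathbf x^0,\mathbf x^1,\dots$, where $\mathbf x^i$ has $z_i$ behind and $z_{i+1}$ ahead, such that
$$\text{if }g(z_{i+1})>0,\text{ the only improving move from }\mathbf x^i\text{ leads to }\mathbf x^{i+1}\text{ and gains }g(z_{i+1}). \tag{6}$$

We obtain a potential by summing the stakes along orbits, as in converse Lyapunov theorems.

**Lemma 4** *Let $g=h(t)\gamma(\tau)$, where $h,\gamma\ge0$ are continuous and $\gamma(0)=0$. Assume that $\tau\to0$ along every infinite orbit with $t\in\operatorname{supp}h$. Then the game (4) has an ordinal potential on $\Omega^*$. If $\gamma$ vanishes near zero, it has an exact one.*

*Proof* Let $P(\mathbf x)=V(z^{\rm ahead})$, with $V$ continuous. Against an opponent at $z$, this function equals $V(z)$ if the player is behind, and $V(Fz)$ if it is ahead. So $P$ is an exact potential if $V-V\circ F=g$ on $K$. It is an ordinal potential if these two functions have the same sign on $K$.

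Suppose first that $\gamma=0$ on $[0,\tau_0]$, with $\tau_0>0$. Extend $F$ to a continuous self-map of $[0,1]^d$ that preserves $t$ and does not increase $\tau$. To do so, apply Tietze's theorem to the coordinates other than $t$, and replace the new value of $\tau$ by its minimum with the old one.

Put $Z=\{z:t\in\operatorname{supp}h,\ \tau\ge\tau_0\}$. The compact sets
$$C_k=\{z:\ F^iz\in Z\text{ and }\operatorname{dist}(F^iz,K)\le1/k\text{ for }0\le i\le k\}$$
are nested. A point of their intersection would have an infinite orbit in $K\cap Z$, contrary to the assumption. Hence some $C_k$ is empty. For this $k$, define
$$\psi(z)=\max\{0,\,1-k\operatorname{dist}(z,K)\},\qquad V(z)=\sum_{i\ge0}\psi(z)\psi(Fz)\cdots\psi(F^iz)\,g(F^iz).$$
If the $i$th term is nonzero, then $F^iz\in Z$. All the earlier iterates are then in $Z$ too, because $F$ preserves $t$ and does not increase $\tau$. All these iterates lie within $1/k$ of $K$, so $i<k$. Thus $V$ is a finite sum of continuous functions. It satisfies $V=\psi\cdot(g+V\circ F)$, which gives $V-V\circ F=g$ on $K$.

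In general, apply this construction to the stakes $g_j=g\cdot\min\{1,\max\{0,j\tau-1\}\}$, obtaining functions $V_j$. Put $c_j=2^{-j}/(1+\max|V_j|)$. Then $V=\sum_jc_jV_j$ is continuous, and $V-V\circ F=\sum_jc_jg_j$ on $K$. Since $\gamma(0)=0$, this sum is positive exactly where $g$ is positive. □

### 4.3 The number of steps

The first result shows that Theorem 1(iii) cannot be improved to any specific computable rate.

**Theorem 3** *For every computable $f:\mathbb N\to\mathbb N$ there is a rational interval $I$ such that the two-player game with the bilinear costs (5) and the polytope $X=\{\mathbf x\in X^*:t(z^1)\in I\}$ has the following properties.*

(i) *It has an ordinal potential on its mixed-integer feasible set $\Omega$.*

(ii) *There is $\mathbf x^0\in\Omega$ such that, for all large $m$, every improving path from $\mathbf x^0$ to a $(1/m)$-approximate equilibrium has at least $f(m)$ moves.*

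*Proof* We may assume that $f$ is nondecreasing. The function $S^*(j)=j+\max_{i,i'\le j}S(i,i')$ is computable and strictly increasing. Choose $e$ such that $\varphi_e(j)=f(S^*(j+1))$ for all $j$, and put $I=I_e$.

Let $h$ be smooth, with values in $[0,1]$, equal to 1 on $I_e$, and with support disjoint from every other $I_{e'}$. Since $\varphi_e$ is total, Lemmas 3(a) and 4 give an ordinal potential for the stake $h(t)\tau$. On $\Omega$ both players have $t\in I_e$, so the corresponding costs coincide with (5). This proves (i).

Take the orbit of Lemma 3(b). For large $m$ there is $j\ge\max\{e,1\}$ with $S^*(j)<m\le S^*(j+1)$. Then $S(e,j)<m$ and $\varphi_e(j)\ge f(m)$, so
$$\tau(z_i)>1/m\quad\text{for all }i\le f(m). \tag{7}$$
By (6), every improving path from $\mathbf x^0$ follows $\mathbf x^0,\mathbf x^1,\dots$. By (7), no $\mathbf x^i$ with $i<f(m)$ is a $(1/m)$-approximate equilibrium. □

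In these games the dimension, the costs and the constraint matrix do not depend on $f$. Only the two bounds on one variable do. The lower bound applies to every order of play in the Gauss-Southwell method, and also to the procedure with decreasing tolerances in [15, Remark 2].

The second result shows that the oracle in Theorem 1(ii) cannot be removed. Like Radó's busy beaver function [13], $B_{\Omega^*}$ is finite but outgrows every computable function.

**Theorem 4** *Let $f$ be computable. For all large $m$ there is a game on the fixed set $\Omega^*$ such that:*

(i) *its costs are $C^\infty$, 1-Lipschitz on $X^*$, and linear in each player's own variables;*

(ii) *it has an exact potential on $\Omega^*$;*

(iii) *from some starting point, every improving path to a $(1/m)$-approximate equilibrium has at least $f(m)$ moves.*

*In particular, $B_{\Omega^*}(m)\ge f(m)$ for all large $m$.*

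*Proof* Assume that $f$ is nondecreasing, and apply the preceding proof to $k\mapsto f(k^2)$. We obtain a function $h$ and an orbit such that, for all large $k$, we have $\tau(z_i)>1/k$ whenever $i\le f(k^2)$.

Choose a smooth $\gamma_k$ that vanishes for $\tau\le1/(4k)$ and satisfies $0\le\gamma_k'\le1$ and $\gamma_k(1/k)\ge1/(2k)$. By Lemma 4, the game (4) with stake $h(t)\gamma_k(\tau)$ has an exact potential on $\Omega^*$. Its costs have a Lipschitz constant $L$ on $X^*$ that does not depend on $k$.

Divide the costs by $L$ and take $k=\lfloor m/(3L)\rfloor$. By (6), the first $f(k^2)$ improving moves are forced, and each gains at least $1/(2Lk)>1/m$. Finally, $k^2\ge m$ for large $m$. □

*Remark 2* The $O(1/\varepsilon)$ bound in [15, Theorem 5] rests on an estimate of the oscillation of an exact potential. If the potential is exact on a full-dimensional $X$, its partial gradients are those of the players, so the costs control this oscillation. Theorem 4 shows that, for potentials that are exact only on $\Omega$, no computable step bound in terms of the constraints, the accuracy and the Lipschitz constant of the costs is possible.

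*Remark 3* Theorems 3 and 4 concern unilateral improvement from a given starting point, which need not be rational. They do not say that an equilibrium is hard to find by other means: every feasible point at which both players have $\tau=0$ is one. We have not determined the smallest number of continuous variables for which these lower bounds hold.
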